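# Order Picking with Dynamically Arriving Orders: How Much Time Is Complete Information Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online policies for warehouse order picking are usually judged by their ratio to the complete-information optimum. For reoptimization, this ratio approaches 2 on large worst-case instances. We ask instead how much time the best online policy must lose on $n$ orders, and we determine this minimax regret up to a constant factor for the Online Order Batching, Sequencing, and Routing Problem (OOBSRP). For pushcarts and robotic carts with at least two bins, it is $\Theta(n^{D/(D+1)})$. Here $D$ is the largest number of items at which a shortest route for one order in general position turns back or ends. In standard layouts with at least $k$ aisles and at most $k$ items per order, $D=k$. The upper bound holds on every instance for wave picking, which never revises a plan. The lower bound holds for all online policies, even for independent orders with a known distribution and Poisson arrivals. Thus waiting, intervention, randomization, and knowledge of the demand distribution together improve the worst-case regret of wave picking by at most a constant factor.

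## 1 Introduction

A warehouse picker saves walking time by collecting several orders in one cart. The saving is large when the routes of these orders nearly coincide. When orders arrive over time, the planner must therefore decide which orders to pick now and which to keep for a better partner, without knowing which partners will come.

Lorenz, Otto, and Gendreau (2024a) analyze this problem, OOBSRP, by comparing immediate reoptimization (*Reopt*) with the complete-information optimum (*CIOPT*). The difference between the two has one part that a better policy could remove and another that no online policy can avoid. We ask about the second part: how fast does it grow with the number of orders, and which feature of the warehouse determines the growth?

Section 1.1 discusses earlier work, and Section 1.2 summarizes the answer.

### 1.1 Literature review

Henn (2012) proves an asymptotic competitive ratio of at most 2 for reoptimization in online order batching, and he compares rules for selecting the next batch experimentally. Alipour et al. (2020) treat several pickers.

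The closest work is Lorenz et al. (2024a), whose model we use. They prove the upper bound of 2 for OOBSRP and show that it is tight when *Reopt* may revise started batches. The loss of that policy can thus be linear in $n$. They also prove almost sure asymptotic optimality under stochastic assumptions, without a rate. Their lower bounds for arbitrary policies use at most two orders and imply only a constant loss. Lorenz et al. (2024b) measure gaps to *CIOPT* computationally. We know of no earlier sublinear worst-case bound on the loss in OOBSRP, and of no lower bound for all policies that grows with $n$.

Finishing the current plan before considering new requests is a classical policy (Shmoys et al., 1995), called IGNORE in online routing (Ascheuer et al., 2000). Hauptmeier et al. (2000) show that it can give better flow times than replanning. Jaillet and Wagner (2008) study the asymptotic optimality of online routing under stochastic assumptions. For batch machines, Zhang et al. (2001) study competitive ratios for the makespan, and Christou et al. (2026) study lookahead for a flow-time objective.

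A trade-off between the number of waiting agents and the quality of their matches also produces power laws in spatial queues and matching markets (Besbes et al., 2022; Kanoria, 2021). Our upper bound rests on a balance of this kind. In Kanoria's models, online and clairvoyant matching costs have nearly the same order of magnitude. A lower bound on their *difference* needs another argument, since it must separate the leading constants. Spencer et al. (2014) show that future information is valuable in heavy traffic for admission control to a single queue.

### 1.2 Contribution

We associate an integer $D$, the *turning number*, with the layout, the cart, and the maximal order size $k$.

- **Upper bound.** Wave picking finishes within $O(n^{D/(D+1)})$ of *CIOPT* on every instance. So does non-interventionist *Reopt* if it always starts with the least wasteful batch (Theorem 1).
- **Lower bound.** Every online policy loses $\Omega(n^{D/(D+1)})$ in expectation on suitable Poisson instances, even if it knows their distribution and all arrival times (Theorem 2). This is the main result.
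- **The exponent.** With the depot on a cross-aisle and $a\ge k$ aisles, $D=k$. For a pushcart in a single-block warehouse, we determine $D$ for all $a$ and $k$ (Proposition 1).
- **The role of the load.** For a fixed Poisson model that is not critically loaded, the expected loss has strictly smaller order (Proposition 2).

Section 2 states the problem, Section 3 contains the analysis, and Section 4 concludes. The two propositions are proved in the Electronic Companion.

## 2 Problem description

The warehouse has $a\ge1$ aisles of length $W$, joined by $b\ge2$ cross-aisles of length $L$. We regard it as a graph whose vertices are the intersections and the depot. An edge that lies in an aisle is called a *segment*. Every interior point of a segment is a possible picking location. We write $u$ for twice the total edge length, so some closed walk of length $u$ covers the warehouse.

An *order* is a finite nonempty set of at most $k$ picking locations, also called items. We allow $k=\infty$. One picker starts at the depot and moves at unit speed, and picking itself takes no time. She collects orders in *batches* of at most $c$ orders. Orders cannot be split, and a batch must be *closed* before the next one begins. With a *pushcart*, she closes a batch by delivering it to the depot. With a *robot*, she closes it by sending the cart away, and an empty cart is available at once.

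We assume $c\ge2$. For the robot we also assume $k\ge2$, since single-item orders are covered by Proposition 1 of Lorenz et al. (2024a). Constants may depend on the warehouse, the cart, $c$, and $k$.

### 2.1 The complete-information problem

An instance $I$ consists of orders $o_1,\dots,o_n$ with arrival times $0\le r_1\le\dots\le r_n$. No item can be picked before its order arrives. The objective is the completion time, which is the last delivery for a pushcart and the last pick for a robot. Its minimum is $CIOPT(I)$.

A *route* for an order or a batch is a walk that visits all its items. For a pushcart it starts and ends at the depot, and for a robot its ends are free. Let $\mathcal M(\cdot)\le u$ be the length of a shortest route. We define the *work* of an order and the *waste* of a batch by
$$
w(o)=\frac{\mathcal M(o)}{c},\qquad \omega(B)=\mathcal M(B)-\sum_{o\in B}w(o).
$$
Waste is nonnegative, because $\mathcal M(B)\ge\mathcal M(o)$ for each $o\in B$. The total work of a collection $Q$ of orders is denoted by $w(Q)$.

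### 2.2 The online problem and two policies

An online policy learns of an order when it arrives. It may wait, relocate the picker, randomize, and add orders to a started batch. We analyze two simple policies, which idle only when no order is pending.

- *Wave* computes a fastest plan for all pending orders, executes it completely, and repeats. It applies to both carts.
- *Reopt-LW* applies to the pushcart. At the depot, it computes a fastest plan for all pending orders, executes a batch of least waste from this plan, and repeats. This is non-interventionist *Reopt* with a particular rule for sequencing the batches.

## 3 Regret analysis for OOBSRP

The *regret* of a policy and the *minimax regret* are
$$
\operatorname{Reg}_n(ALG)=\sup_{I}\big(\mathbb E[ALG(I)]-CIOPT(I)\big),\qquad
\operatorname{Reg}_n=\inf_{ALG}\operatorname{Reg}_n(ALG).
$$
The supremum runs over instances with $n$ orders, and the expectation refers to the policy's random choices.

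Section 3.1 collects basic properties and defines the turning number. Sections 3.2 and 3.3 prove the upper and lower bounds.

### 3.1 Properties of routes and batches

The first lemma adds arrival times to the work bound in Lemma 3 of Lorenz et al. (2024a).

**Lemma 1 (Remaining work).** *For any schedule with completion time $T$ and any $t\le r_n$,*
$$
T\ge t-u+\sum_{B\text{ not closed before }t}\mathcal M(B).
$$
*In particular, $CIOPT(I)\ge r_i-u+\sum_{j\ge i}w(o_j)$ for every $i$.*

*Proof.* We have $T\ge t$. All batches in the sum except the first are picked one after another within $[t,T]$, and the first has $\mathcal M(B)\le u$. For $t=r_i$, these batches contain $o_i,\dots,o_n$. ∎

With a robot, the picker must also walk between batches. A parity correction, as in the postman problem (Edmonds and Johnson, 1973), bounds all of this walking by a constant.

**Lemma 2 (Chaining batches).** *Any available batches $B_1,\dots,B_f$ can be processed in time $\sum_i\mathcal M(B_i)+\theta$. Here $\theta=0$ for an empty pushcart at the depot, and $\theta=3u$ for an empty robot anywhere.*

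*Proof.* Only the robot needs an argument. Choose a shortest route for each batch, and mark the $2f$ route ends on a closed walk of length $u$ that covers the warehouse. The marks divide this walk into $2f$ arcs, possibly of length zero. Duplicate every second arc.

The arcs and routes now form a connected multigraph in which every mark has degree four. An Euler tour has length at most $\sum_i\mathcal M(B_i)+2u$ and traverses each route without interruption. The picker reaches its start within time $u$. ∎

We next describe how $\mathcal M(o)$ depends on the item positions. Fix the number of items in each segment, and use their positions along the segments, in increasing order, as coordinates. These coordinates range over an open polytope.

A *pattern* specifies a visiting sequence and, for each leg, whether it stays in one segment or through which segment ends it leaves and enters. Between vertices it uses shortest paths. The length of a pattern is affine in the coordinates, and $\mathcal M$ is the minimum of these finitely many affine functions.

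Call an order *regular* if $\mathcal M$ is affine in a neighborhood of it. Regular orders are dense in each polytope. A *turning item* of a regular order is an item whose coordinate has a nonzero partial derivative. The **turning number** $D$ is the largest number of turning items of a regular order.

**Example 1.** Take a pushcart, two aisles, two cross-aisles, and a depot in a corner. An order with one item in each aisle, at depths $x$ and $y$, has $\mathcal M=2L+2\min\{x+y,W\}$. Both items are turning items if $x+y<W$, and neither is if $x+y>W$.

**Lemma 3 (Turning items).**

1. *Consider any shortest route of a regular order, with at least two items in the robot case. The turning items are exactly the points inside segments where this route reverses, starts, or ends. The route visits each of them once.*
2. *$D$ is finite and $1\le D\le k$. For the robot, $D\ge2$.*
3. *There are $\ell_0,M_0>0$ and orders $o(x)$, $x\in[0,\ell_0]^D$, obtained from one order by moving $D$ of its items along their segments by $x_1,\dots,x_D$, such that*
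$$
\mathcal M(o(x))=M_0+\sum_{i=1}^D\alpha_ix_i,\qquad \alpha_i\in\{1,2\}.\tag{1}
$$

*Proof.* Inside a segment, a shortest route can reverse, start, or end only at an item that it visits once. Otherwise it could be shortened there.

Select one visit to each item. This defines a pattern whose length is at least $\mathcal M$ throughout the polytope and equals $\mathcal M$ at the given order. By regularity, the two functions agree nearby. Each leg contributes $+1$ or $-1$ to the derivative at an item where it ends, according to the side from which it meets the item. The derivative is therefore $0$ at a straight passage, $\pm2$ at a reversal, and $\pm1$ at an end of a robot route. This proves part 1.

Suppose that one segment contains three reversal points $x<y<z$. The route crosses none of them. Since it visits $y$, it stays in $[x,z]$, and then it cannot visit both $x$ and $z$. Hence each segment has at most two reversals, and $D$ is finite. Regular orders with one item for the pushcart, and two items for the robot, give the lower bounds in part 2.

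For part 3, take a regular order with $D$ turning items and move each in the direction that increases $\mathcal M$. ∎

**Proposition 1 (Values of $D$).** *Let the depot lie on a cross-aisle.*

1. *For both carts, $D=k$ whenever $k\le a$.*
2. *For a pushcart and $b=2$,*
$$
D=\max\big\{\min\{k,a\},\ \min\{k-2,\,2a-4\}\big\}.
$$

*Proof.* See Electronic Companion A. ∎

The turning number controls how well an arbitrary collection of orders can be batched. The last step of the next proof is a version of the strip argument for short paths through points in a cube (Few, 1955).

**Lemma 4 (Total waste).** *There is a constant $C_0$ such that any $m\ge1$ orders can be partitioned into batches with total waste at most $C_0m^{1-1/D}$.*

*Proof.* The minimum total waste is continuous in the item positions, so we may assume that all orders are regular. Choose a shortest route for each order, and call the set of points it covers its *trace*.

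A trace has at most $D$ boundary points inside segments. This follows from Lemma 3 and is trivial for a single-item robot order. The boundary points cut the segments into open intervals, each covered entirely or not at all. The *shape* of the order records the number of boundary points in each segment and which intervals are covered. There are finitely many shapes. The positions of the boundary points, listed in a fixed order and padded with zeros, form a vector in $[0,W]^D$.

Let $B$ consist of $c$ orders of one shape whose vectors differ by at most $\varepsilon$ in every coordinate. Take the route of any $o\in B$. At each boundary point, add a detour in both directions to distance $\varepsilon$, or to the end of the segment if that is closer. The resulting route visits all items of $B$. Thus $\mathcal M(B)\le\mathcal M(o)+4D\varepsilon$, and averaging over $o\in B$ gives $\omega(B)\le4D\varepsilon$.

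Now put $\nu=\lceil m^{1/D}\rceil$ and divide $[0,W]^D$ into $\nu^D$ equal cubes. Number them so that consecutive cubes share a face. For each shape, list its orders by cube number and cut the list into groups of $c$. At most one group is incomplete, and its waste is at most $u$.

A group that extends from cube $i$ to cube $i'$ has $\varepsilon\le(i'-i+1)W/\nu$. These bounds sum to at most
$$
(\nu^D+m)W/\nu\le 2^DWm^{1-1/D}.
$$
Summing over the shapes proves the claim. ∎

### 3.2 Regret of wave picking and reoptimization

**Theorem 1.** *There is a constant $C_1$ such that Wave, with either cart, and Reopt-LW satisfy*
$$
ALG(I)\le CIOPT(I)+C_1n^{D/(D+1)}
$$
*on every instance with $n$ orders.*

*Proof.* Both policies work in rounds. A round starts with pending orders $Q$ and serves some $S\subseteq Q$. With $C=c(C_0+\theta)$, its duration is at most
$$
w(S)+C\,|S|\,|Q|^{-1/D}.\tag{2}
$$
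For *Wave*, $S=Q$, and (2) follows from Lemmas 2 and 4. For *Reopt-LW*, the plan minimizes total waste and has at least $|Q|/c$ batches. Its least waste is therefore at most $cC_0|Q|^{-1/D}$. We charge each order in $S$ its work and a *surcharge* of $C|Q|^{-1/D}\le C$.

Fix $g\ge1$. Consider the last round that starts at a time $t\le r_n$ with at most $g$ pending orders that arrived strictly before $t$. The first round has this property, and so does any round that follows idle time. Hence this last round exists, and the picker does not idle after $t$. Let $i$ be the first index with $r_i\ge t$.

From time $t$ on, the picker serves $o_i,\dots,o_n$ and at most $g$ earlier orders. The earlier orders are charged at most $(u+C)g$ in total.

A round with $|Q|\le g$ in this period is either the selected round or a round that starts after $r_n$. Such rounds serve at most $2g$ orders altogether. All other surcharges are at most $Cg^{-1/D}$. Therefore
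$$
ALG(I)\le r_i+\sum_{j=i}^n\big(w(o_j)+Cg^{-1/D}\big)+(u+3C)g.\tag{3}
$$
By Lemma 1,
$$
ALG(I)-CIOPT(I)\le u+Cng^{-1/D}+(u+3C)g.
$$
Take $g=n^{D/(D+1)}$. ∎

The threshold $g$ occurs only in the proof. Neither policy needs to know $n$, $k$, or $D$.

Since $CIOPT(I)\ge\sum_jw(o_j)$, Theorem 1 has two consequences for the usual ratios. If $\mathcal M(o)$ is bounded away from zero, both policies have asymptotic competitive ratio 1. If the orders are independent and identically distributed (i.i.d.) with positive mean work, the strong law of large numbers shows that both policies are almost surely asymptotically optimal, whatever the arrival times.

Away from critical load, the loss is smaller than in Theorem 1.

**Proposition 2.** *Fix an order distribution and a rate $\lambda$. Let i.i.d. orders $O_j$ arrive according to an independent Poisson process of rate $\lambda$, and put $\rho=\lambda\,\mathbb E[w(O_1)]$. For both policies, with constants that also depend on the distribution and on $\lambda$,*
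$$
\mathbb E[ALG-CIOPT]=
\begin{cases}
O(1),&\rho<1,\\
O(\log n),&\rho>1,\ D=1,\\
O(n^{1-1/D}),&\rho>1,\ D\ge2.
\end{cases}
$$

*Proof.* See Electronic Companion B. ∎

### 3.3 A matching lower bound for all online policies

**Theorem 2.** *For either cart, there is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, there are an order distribution $P_n$ and a rate $\lambda_n$ such that, for $n$ i.i.d. orders from $P_n$ with independent Poisson arrivals of rate $\lambda_n$, every online policy satisfies*
$$
\mathbb E[ALG-CIOPT]\ge\gamma\,n^{D/(D+1)}.
$$
*This holds even if the policy is told $n$, $P_n$, and all arrival times in advance.*

The proof uses $N$ equally likely order types and a load so close to 1 that almost all batches must consist of $c$ orders of one type. Such batches do not change the queue lengths modulo $c$. This forces a backlog of about $(c-1)N/2$ orders.

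A planner can afford a few mixed batches to reduce this backlog. An online policy cannot make the benefit of a mixed batch last, because new arrivals soon randomize the residues again. With complete information, one can reserve the mixed batches for types that will not be ordered for a long time. We show that the resulting difference is a constant fraction of $N$.

#### 3.3.1 The instances

Define the constants
$$
\Lambda=32c^2,\qquad
p=\frac{c-1}{2c}\,e^{-2\Lambda}\,\mathbb P\big(\mathrm{Poisson}(\Lambda)\ge c\big)^2,\qquad
\kappa=\frac{4p}{\Lambda},\qquad
K=c^2u\ln\frac8p.
$$
A further constant $0<\ell\le\min\{\ell_0,M_0,1\}$ will be chosen last. In the rest of Section 3.3, constants in $O(\cdot)$ do not depend on $\ell$, and $o(\cdot)$ refers to $n\to\infty$ for fixed $\ell$.

Let $s$ be the largest even integer with $Ks^{D+1}\le\ell n$. Put $N=s^D$ and $\delta=\ell/s$. For large $n$,
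$$
N\sim(\ell n/K)^{D/(D+1)},\qquad n\delta\ge KN,\qquad n\le \frac{2KNs}{\ell}\le\frac{2KN^2}{\ell}.\tag{4}
$$

The *types* are the $N$ orders $o(x)$ from Lemma 3 with $x\in\{0,\delta,\dots,(s-1)\delta\}^D$. The distribution $P_n$ is uniform on the types. Its mean work $\mu$ satisfies $M_0/c\le\mu\le u/c$, and by (1) every type has work within $D\ell$ of $\mu$. Set
$$
\tau=\mu+\kappa\delta,\qquad\lambda_n=1/\tau.
$$
We first fix deterministic arrival times $r_1<\dots<r_n$ with
$$
|r_j-j\tau|\le\ell N\quad\text{for all }j,\tag{5}
$$
and draw $O_1,\dots,O_n$ independently from $P_n$. All estimates below are uniform over such arrival times.

A batch is *pure* if it consists of $c$ orders of one type. Pure batches have zero waste. Every other batch satisfies
$$
\omega(B)\ge\delta/c.\tag{6}
$$
Indeed, if $|B|<c$, then $\omega(B)\ge\mathcal M(B)/c\ge M_0/c$. Otherwise, let $z$ be the coordinatewise maximum of the types in $B$. Every item of $o(z)$ occurs in $B$, so $\mathcal M(B)\ge\mathcal M(o(z))$. By (1), $\mathcal M(o(z))$ is at least $\mathcal M(o)$ for every $o\in B$, and it exceeds one of these values by at least $\delta$.

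#### 3.3.2 The backlog of an online policy

**Lemma 5.** *Under (5), every online policy satisfies*
$$
\mathbb E[ALG]\ge n\tau+\mu N\Big(\frac{c-1}{2}-\frac{cp}{4}\Big)-e_0,
\qquad\text{where } e_0=u+(1+cD)\ell N.
$$

*Proof.* We may assume that $\mathbb E[ALG]$ is finite. Define $\eta$ by
$$
\mathbb E[ALG]=n\tau+\mu N\Big(\frac{c-1}{2}-\eta\Big)-e_0.
$$
We must show that $\eta\le cp/4$.

Put $r_{n+1}=\infty$. For $0\le j\le n$, consider all batches of the final schedule that are not closed strictly before $r_{j+1}$. Let $Z_j$ be the number of impure batches among them. Let $q_x(j)$ be the number of orders of type $x$ among $O_1,\dots,O_j$ that belong to any of these batches, pure or impure. The vector $q(j)$ is determined before $O_{j+1}$ is revealed, so it is independent of $O_{j+1}$. Set
$$
V_j=\sum_x\big(q_x(j)\bmod c\big),\qquad z_j=\mathbb E[Z_j]-c\kappa(n-j).
$$

*Step 1: backlog and future waste both delay completion.* For $j<n$, apply Lemma 1 at time $r_{j+1}$ and use (5) and (6):
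$$
ALG\ge j\tau-\ell N-u+(\mu V_j-cD\ell N)+\sum_{i>j}w(O_i)+\frac{\delta}{c}Z_j.
$$
Taking expectations gives $\mathbb E[ALG]\ge n\tau-e_0+\mu\,\mathbb E[V_j]+\delta z_j/c$. With $\beta=\delta/(c^3\mu N)\in(0,1)$, this becomes
$$
\frac{c-1}{2}-\frac{\mathbb E[V_j]}{N}\ge\eta+\beta c^2z_j.\tag{7}
$$

*Step 2: a small backlog requires impure batches.* For $r\in\{0,\dots,c-1\}$, let $\psi(r)=r(c-r)/2$, and extend $\psi$ to the integers with period $c$. Then
$$
\psi(q+1)-\psi(q)=\frac{c-1}{2}-(q\bmod c).
$$
Consider the potential $H_j=\sum_x\psi(q_x(j))\ge0$. The arrival of $O_{j+1}$ changes it by $(c-1)/2-V_j/N$ in conditional expectation. Closing a pure batch leaves it unchanged, and closing an impure batch changes it by at most $c^2$. Hence
$$
\mathbb E[H_{j+1}-H_j]\ge\frac{c-1}{2}-\frac{\mathbb E[V_j]}{N}-c^2\,\mathbb E[Z_j-Z_{j+1}].\tag{8}
$$

*Step 3: combining the two bounds.* Let $Y_j=c^2z_j-\mathbb E[H_j]$. We have $\mathbb E[Z_j-Z_{j+1}]=z_j-z_{j+1}+c\kappa$ and $c^2z_j\ge Y_j$. Thus (7) and (8) give
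$$
Y_{j+1}\le(1-\beta)Y_j-(\eta-c^3\kappa).
$$
At the end, $Y_n=0$. At the start, $H_0=V_0=0$, so (7) gives $\beta Y_0\le(c-1)/2-\eta$. Writing $\vartheta=(1-\beta)^n$ and iterating, we obtain
$$
0=\beta Y_n\le\vartheta\Big(\frac{c-1}{2}-\eta\Big)-(1-\vartheta)(\eta-c^3\kappa).
$$
Therefore $\eta\le c^3\kappa+c\vartheta$.

By definition, $c^3\kappa=cp/8$. By (4) and $\mu\le u/c$, we have $\beta n\ge K/(c^2u)$, so $\vartheta\le p/8$. It follows that $\eta\le cp/4$. ∎

#### 3.3.3 A smaller backlog under complete information

**Lemma 6.** *Under (5),*
$$
\mathbb E[CIOPT]\le n\tau+\mu N\Big(\frac{c-1}{2}-\frac{cp}{2}\Big)+O(\sqrt\ell\,N)+o(N).
$$

*Proof.* We construct a schedule in five steps, using auxiliary randomness.

*Step 1: pure blocks.* Extend the orders to an i.i.d. sequence $(O_j)_{j\in\mathbb Z}$. For each type, cut its successive indices into blocks of $c$. Choose one of the $c$ possible offsets uniformly, independently for each type.

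An index $i\le j$ is *waiting at $j$* if its block contains an index larger than $j$. Let $\phi_x(j)$ count the indices of type $x$ that are waiting at $j$ in this initial partition. For fixed $j$, the variables $\phi_x(j)$ are independent and uniform on $\{0,\dots,c-1\}$. They are also independent of the order sequence.

*Step 2: exchanges.* Since $s$ is even, the types can be split into $N/2$ pairs that differ only in the first coordinate, and there by $\delta$. Define the windows $J_v=(v\Lambda N,(v+1)\Lambda N]$. For an integer $0\le v\le n/(\Lambda N)$, call a pair $\{x,y\}$ *active at $v$* if

- $\phi_x(v\Lambda N)+\phi_y(v\Lambda N)\ge c$,
- neither type occurs in $J_v$, and
- each type occurs at least $c$ times in $J_{v+1}$.

For an active pair, take the two blocks that have waiting indices at $v\Lambda N$. Regroup their $2c$ indices into the earliest $c$ and the latest $c$. Both original blocks end in $J_{v+1}$, and the pair cannot be active at $v+1$. Hence no block takes part in two exchanges.

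After an exchange, the number of these $2c$ indices waiting at any $j$ equals the number that are at most $j$, reduced modulo $c$. This is never more than before. For $v\Lambda N\le j\le(v+1)\Lambda N$, it is exactly $c$ less.

The two types differ by moving one item a distance $\delta$. Each new block therefore has waste at most $2\delta$.

*Step 3: counting.* Let $A_v$ be the number of pairs active at $v$. The three conditions above are independent. The first has probability $(c-1)/(2c)$, and the Poisson limit applies to the other two. Thus $\mathbb E[A_v]=pN/2+o(N)$.

The variable $A_v$ is a function of $N$ residues and $2\Lambda N$ orders, all independent. Changing one of them changes $A_v$ by at most 2. By the bounded differences inequality (McDiarmid, 1989), $A_v$ deviates from its mean by more than $N^{2/3}$ with probability $\exp(-\Omega(N^{1/3}))$. The same holds for each sum $\sum_x\phi_x(j)$.

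Let $\mathcal G$ be the event that none of these deviations occurs, for any $v$ or any $0\le j\le n$. By (4) and a union bound, $\mathbb P(\mathcal G^c)$ decays faster than any power of $N$. On $\mathcal G$, for large $n$, every $A_v$ is at most $pN$. After the exchanges, the number of indices waiting at any $0\le j\le n$ is at most
$$
N\Big(\frac{c-1}{2}-\frac{cp}{2}\Big)+o(N).\tag{9}
$$

*Step 4: batches.* Use every block contained in $\{1,\dots,n\}$ as a batch. The remaining orders of the instance lie in blocks with an index waiting at $0$ or at $n$, so there are at most $2c^2N$ of them. List them by index, cut the list into chunks of $g=\lceil N^{3/4}\rceil$, and batch each chunk by Lemma 4. Their total waste is at most
$$
(2c^2N/g+1)\,C_0\,g^{1-1/D}=o(N).
$$
For any $j$, at most one chunk has indices on both sides of $j$.

Let $\mathcal B_j$ be the set of batches that contain an index larger than $j$. On $\mathcal G$, the number of their orders with index at most $j$ is bounded by (9) plus $g$.

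An exchange at $v$ can contribute to $\mathcal B_j$ only if $(v+2)\Lambda N>j$. The waste in $\mathcal B_j$ caused by exchanges is therefore at most
$$
\Big(\frac{n-j}{\Lambda N}+3\Big)\,pN\cdot4\delta=\kappa\delta(n-j)+o(N).
$$
Put $F=\max_{0\le j\le n}\big|\sum_{i=j+1}^n(w(O_i)-\mu)\big|$. Adding work and waste gives, on $\mathcal G$,
$$
\sum_{B\in\mathcal B_j}\mathcal M(B)\le(n-j)\tau+\mu N\Big(\frac{c-1}{2}-\frac{cp}{2}\Big)+F+O(\ell N)+o(N).\tag{10}
$$

*Step 5: the schedule.* For each $j\in\{0,g,2g,\dots\}$ with $j<n$, form a group from the batches whose largest index lies in $(j,j+g]$. Release this group at time $r_{\min\{j+g,n\}}$. Process the groups in order, as early as possible, using Lemma 2. Considering the last group that starts at its release time, we get
$$
CIOPT\le\max_j\Big(r_{\min\{j+g,n\}}+\sum_{B\in\mathcal B_j}\mathcal M(B)\Big)+\theta\Big(\frac ng+1\Big).
$$
The last term vanishes for a pushcart. For a robot, $D\ge2$ gives $s\le\sqrt N$, so this term is $o(N)$ by (4).

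By (5), $r_{\min\{j+g,n\}}\le j\tau+\ell N+o(N)$. Together with (10), this yields, on $\mathcal G$,
$$
CIOPT\le n\tau+\mu N\Big(\frac{c-1}{2}-\frac{cp}{2}\Big)+F+O(\ell N)+o(N).
$$
Doob's $L^2$ inequality and (4) give
$$
\mathbb E[F]\le2D\ell\sqrt n\le2D\sqrt{2K\ell}\,N.
$$
Finally, $CIOPT\le r_n+nu+\theta$ always holds, so $\mathcal G^c$ contributes $o(1)$ to the expectation. ∎

#### 3.3.4 The minimax regret

*Proof of Theorem 2.* Since $c\mu\ge M_0$, Lemmas 5 and 6 show that, under (5),
$$
\mathbb E[ALG-CIOPT]\ge\frac{M_0p}{4}N-O(\sqrt\ell\,N)-o(N).
$$
Fix $\ell$ so small that the right-hand side is at least $M_0pN/8$ for all large $n$.

Now let the arrival times $R_j$ form a Poisson process of rate $1/\tau$. By Donsker's theorem, $\max_{j\le n}|R_j-j\tau|/(\tau\sqrt n)$ converges in distribution to the maximum absolute value of a standard Brownian motion on $[0,1]$. This limit lies below any given positive number with positive probability.

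By (4), $\ell N/(\tau\sqrt n)$ is bounded away from zero. Hence (5) holds with probability at least some $\pi_0>0$ for all large $n$.

Condition on the arrival times, which are independent of the orders. When (5) fails, we still have $ALG\ge CIOPT$. Thus $\mathbb E[ALG-CIOPT]\ge\pi_0M_0pN/8$, and (4) completes the proof. ∎

**Corollary 1.** *For both carts,*
$$
\operatorname{Reg}_n=\Theta\big(n^{D/(D+1)}\big),
$$
*and Wave attains this order. The order is unchanged if every order is announced $h=o(n^{D/(D+1)})$ time units before it arrives.*

*Proof.* The first statement follows from Theorems 1 and 2. An ordinary online policy can imitate a policy with advance notice $h$ by performing every action $h$ time units later. Such notice therefore reduces the minimax regret by at most $h$. ∎

Table 1 lists some values.

**Table 1: Minimax regret with the depot in a corner**

| Cart | Layout | Items per order | $D$ | $\operatorname{Reg}_n$ |
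|---|---|---|---|---|
| Pushcart | One aisle, two cross-aisles | Unrestricted | 1 | $\Theta(n^{1/2})$ |
| Either | Ten aisles, three cross-aisles | At most 2 | 2 | $\Theta(n^{2/3})$ |
| Either | Ten aisles, three cross-aisles | At most 4 | 4 | $\Theta(n^{4/5})$ |
| Pushcart | Ten aisles, two cross-aisles | At most 10, 11, or 12 | 10 | $\Theta(n^{10/11})$ |
| Pushcart | Ten aisles, two cross-aisles | Unrestricted | 16 | $\Theta(n^{16/17})$ |

Both *Wave* and the schedule in Lemma 6 start a batch only after all its orders have arrived. The first row therefore also gives the minimax makespan regret, $\Theta(\sqrt n)$, of a single batch machine with capacity $c\ge2$ and processing times in $(0,2W)$.

## 4 Conclusion

In the worst case, complete information about $n$ orders is worth $\Theta(n^{D/(D+1)})$ units of the picker's time. The exponent counts the item positions that affect the length of a shortest route, and it does not depend on the cart capacity $c\ge2$. The linear loss that Lorenz et al. (2024a) exhibit for immediate reoptimization is thus avoidable. Finishing every plan before computing the next one already gives the optimal order of regret.

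These results concern growth rates. The constant in Theorem 2 is very small, and the theorem does not exclude useful gains from intervention or anticipation during a short shift. The upper bound holds for any set of storage slots. The lower bound uses positions whose spacing shrinks like $n^{-1/(D+1)}$, so it does not apply to a fixed finite set of slots as $n\to\infty$.

As is usual for minimax bounds, the hard distribution depends on $n$. Whether one fixed continuous distribution at load $\rho=1$ forces the same regret remains open. The sharp leading constant and the case of several pickers are also open.

## Electronic Companion

### A Proof of Proposition 1

**Part 1.** Place one item in each of $k$ aisles, very close to the cross-aisle of the depot. By density, we may take this order to be regular.

Consider the route that follows this cross-aisle and enters each of the $k$ aisles only as far as its item. Its travel along cross-aisles is the least possible, and its total travel in aisles is shorter than any segment. Hence no shortest route traverses an entire segment. A shortest route must therefore reverse, start, or end in each of the $k$ occupied segments. By Lemma 3, all $k$ items are turning items.

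**Part 2, lower bound.** Part 1 gives $D\ge\min\{k,a\}$. Now let $1\le d\le\min\{k-2,2a-4\}$. Choose a regular order with one item within $\varepsilon$ of the middle of each outer aisle, and with $d$ items within $\varepsilon$ of distinct ends of inner aisles.

Walking around the perimeter with short detours takes $2L+2W+O(\varepsilon)$. Every route travels at least $2L$ along the cross-aisles and at least $W-2\varepsilon$ in each outer aisle. A shortest route that passed straight through an inner item would travel a further $W-2\varepsilon$ or more in that aisle. This is impossible for small $\varepsilon$. Thus all $d$ inner items are turning items.

**Part 2, upper bound.** Call the cross-aisle of the depot the *front* and the other one the *back*. Suppose that a shortest route of a regular order has $d>a$ reversals inside aisles. It suffices to show that $d\le k-2$ and $d\le2a-4$.

By Lemma 3, no reversal item is crossed. The route thus consists of moves along cross-aisles, complete aisle traversals, and *spurs*. A spur enters an aisle, reverses once, and leaves through the same end, which we call its foot. Since $d>a$, some aisle has two spurs, and one of them has its foot on the back.

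Deleting the spurs cuts the route into pieces. The route begins and ends on the front. Hence there are two distinct pieces $P$ and $P'$, each of which joins a point on the front to the foot of a back spur.

Suppose that every item on $P$ is also visited outside $P$. Replace $P$ by the walk with the same ends that uses only the front and the aisle of that back spur. This walk is no longer than $P$. We obtain a shortest route that crosses a reversal item, which contradicts Lemma 3.

Thus $P$ contains an item that is visited nowhere else, and so does $P'$. Each of these two items lies in an aisle that its piece traverses completely, so the two aisles are different. Neither aisle contains a reversal. The order therefore has at least $d+2$ items, and its reversals lie in at most $a-2$ aisles. Each aisle has at most two reversals, so $d\le 2a-4$. ∎

### B Proof of Proposition 2

Let $R_j$ be the arrival times and $X_j=R_j-R_{j-1}$, with $R_0=0$.

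**The case $\rho<1$.** Choose a constant $g\ge1$ with $\mathbb E[w(O_1)]+Cg^{-1/D}<1/\lambda$. By (3) and $CIOPT\ge R_n$,
$$
ALG-CIOPT\le(u+3C)g+u+C+\max_{1\le i\le n}\sum_{j=i+1}^n\big(w(O_j)+Cg^{-1/D}-X_j\big).
$$
Read backward, the sums form a random walk whose increments are i.i.d., bounded above, and of negative mean. Its supremum has an exponential tail and hence a finite mean.

**The case $\rho>1$.** Choose $\zeta>0$ with $u\zeta<\mathbb E[w(O_1)]-1/\lambda$. In the infinite input sequence, let $m^*$ be the last index $m$ with
$$
\sum_{i\le m}w(O_i)-R_{m+1}<u\zeta m,
$$
and put $m^*=0$ if there is none. By Chernoff's bound, the probability of this inequality decays exponentially in $m$. Hence $\mathbb E[m^*]<\infty$.

Number the orders in the sequence in which they are served. Consider the round that serves the $j$-th order, where $j>m^*$, and let $Q$ be its pending set.

If this round starts in $[R_m,R_{m+1})$ with $m<n$, then $m\ge j$. Completed work never exceeds elapsed time, so $w(Q)\ge u\zeta m$ and $|Q|\ge\zeta j$. If the round starts at or after $R_n$, then $|Q|\ge n-j+1$.

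The surcharges in (2) therefore sum to at most
$$
Cm^*+C\big(1+\zeta^{-1/D}\big)\sum_{j=1}^nj^{-1/D}.
$$
Lemma 1, applied at the start of the policy's last busy period, shows that $ALG-CIOPT$ is at most this quantity plus $u$. Taking expectations proves the remaining two bounds. ∎
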